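\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{A Direct Proof of the Moral-Closure Theorem\\ for Sum-Product Network Decompilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Bayesian network} (BN) can be compiled into a \emph{sum-product network} (SPN) by variable elimination.
Butz, Oliveira and Peharz gave an algorithm for the return trip, and showed that the round trip yields the \emph{moral closure} of the BN.
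Their argument passes through triangulated undirected graphs and perfect numberings.
In this paper, we give a direct proof that needs neither, and that relies on no earlier theorem.
Eliminating a variable creates a table of SPN nodes.
By changing one value of an instantiation, we see that the parents found by the decompiler are the variables indexing this table.
These index sets obey the same recursion as the parent sets of the moral closure.
The proof covers all parameter values, all topological orders, and all sets of marginalized internal variables.
\end{abstract}

\section{Introduction}

\emph{Bayesian networks} (BNs) \citep{pearl} and \emph{sum-product networks} (SPNs) \citep{poon} record dependence in different ways.
A BN shows it in its edges.
An SPN lays out a computation, and dependence shows only in how nodes are shared.
Compilation \citep{darwiche} turns the first description into the second.
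\citet{zhao} and \citet{peharz} go the other way by giving each sum node its own \emph{latent variable} (LV).

\citet{butz} group the sum nodes instead, in an algorithm called SPN2BN.
Their main theorem (Theorem 12 in the arXiv version, whose numbering we use) concerns a BN $\B$ compiled by \emph{variable elimination} (VE) in reverse topological order.
It says that SPN2BN then returns the \emph{moral closure} $\B^c$, obtained by repeatedly joining parents that have a common child.

The only proof we know of is the original one.
It moves to the undirected graph built by VE, invokes the facts that this graph is triangulated and has a perfect numbering, and translates two kinds of added edges back into directed ones.
It then states, without further argument, that SPN2BN retraces the hierarchy built by the compiler.

In this paper, we prove the theorem from the definitions alone.
Let $D_i$ be the set of variables indexing the table that VE creates when it eliminates $V_i$.
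We show that
\[
\text{parents of $V_i$ found by SPN2BN}\;=\;D_i\;=\;\text{parents of $V_i$ in $\B^c$}.
\]
The second equality takes one short recursion, which replaces the whole passage through undirected graphs.
The first is the step that the original proof asserts, and it accounts for the additional length here.
It comes from a single observation: the branch taken at a sum over $V_j$ affects which entries of the table can be reached exactly when $V_j$ indexes the table.

Our description of VE is standard.
The tree we use is the bucket tree of bucket elimination \citep{dechter}, known for sparse matrices as the elimination tree \citep{liu}.
The compiled SPN is essentially the context-minimal AND/OR graph, whose relation to VE is due to \citet{mateescu}.
The recursion is a directed form of the classical rule for fill-in \citep{parter,rose}.
We prove the little that we need from these works.
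Our contribution is to read the output of SPN2BN directly from this description.
Later work on turning circuits into BNs includes \citet{zhang}, who convert structured circuits into tree-shaped BNs, and \citet{papantonis}, whose text we were unable to consult.

For example, take the BN with edges $1\to2$, $2\to5$, $3\to4$ and $4\to5$ \citep[Example 8]{butz}.
Eliminating $5,4,3,2,1$ creates tables over
\[
D_5=\{2,4\},\qquad D_4=\{2,3\},\qquad D_3=\{2\},\qquad D_2=\{1\},\qquad D_1=\emptyset .
\]
Read as parent sets, these give the original edges together with $2\to4$ and $2\to3$, which is the moral closure.

\section{Sum-Product Networks}

We begin with notation for BNs, SPNs and augmented SPNs.

A BN $\B$ is a \emph{directed acyclic graph} (DAG) on finite-valued variables, with a \emph{conditional probability table} (CPT) for each variable given its parents.
We number the variables in the given topological order, $V_1\prec\dots\prec V_n$, and often write $i$ for $V_i$.
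A variable is \emph{internal} if it has a child, and a \emph{sink} otherwise.
Internal variables have at least two values.
This is automatic for \citet{butz}, whose BNs are minimal independence-maps, because an edge leaving a constant variable can be deleted.
We do not otherwise require minimality.

The letters $\x,\y,\z$ denote instantiations of \emph{all} the variables.
We write $\x_D$ for the restriction of $\x$ to $D$, $\x_{\le j}$ for $(x_1,\dots,x_j)$, and $\x[j{:}v]$ for $\x$ with $x_j$ replaced by $v$.

\begin{definition}
\citep{poon} An SPN is a rooted DAG with distributions at its leaves, and products or weighted sums at its other nodes.
A node \emph{reaches} another if there is a directed path from the first to the second.
The \emph{scope} of a node is the set of variables of the leaves it reaches.
\end{definition}

\begin{definition}\label{def:aug}
\citep{peharz} The \emph{augmented} SPN is built as follows.
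On each edge leaving a sum node, insert a private product node, called a \emph{link}, and give it an indicator for that edge.
For each sum node $N$, let the \emph{twin} $\bar N$ be a sum over the indicators of the edges leaving $N$.
Attach $\bar N$ to every link that does not reach $N$, but has a sibling link that does.
\end{definition}

Twins lead only to the new indicators, so they create no paths among the original nodes and the links.
Leaves have no twins.

\section{SPN Decompilation}

In this section, we restate the two algorithms of \citet{butz}.
Their composition is called BN2SPN2BN.

Algorithm~\ref{alg:comp} is the compiler.
It runs VE on tables whose entries are circuit nodes, so summing out a variable creates one new sum node for each entry of the resulting table.
It neither prunes zero weights nor merges sum or terminal nodes that happen to be numerically equal.

\begin{algorithm}[htb]
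\caption{BN2SPN \citep{butz}}\label{alg:comp}
\begin{algorithmic}[1]
\State Multiply each entry of the CPT of each $V_i$ by the indicator of its value of $V_i$.
\For{$i=n,\dots,1$}
\State Replace the tables that mention $V_i$ by their product, and sum out $V_i$. \Comment{step $i$}
\EndFor
\State Take the product of the remaining one-entry tables as the root.
\State Move the CPT parameters onto the sum edges as weights.
\State Marginalize a chosen set of internal variables by setting their indicators to $1$.
\State Until nothing changes: turn sums of indicators into leaves, called \emph{terminal nodes}; flatten products of products; merge products with the same children.
\end{algorithmic}
\end{algorithm}

The decompiler, Algorithm~\ref{alg:dec}, rests on two notions.

\begin{definition}
\citep{butz} The \emph{sum-depth} of a sum node is the number of sum nodes before it on a longest path from the root.
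A \emph{sum-region} is a maximal set of sum nodes with equal sum-depth and equal scope, both measured before augmentation.
\end{definition}

\begin{definition}\label{def:cond}
\citep{butz} A sum node that is a proper ancestor of a node $N$ is \emph{conditioning} for $N$ if, in the augmented SPN, two of its links reach different subsets of $\{N,\bar N\}$.
For a leaf $N$, only $N$ is tested.
\end{definition}

\begin{algorithm}[htb]
\caption{SPN2BN \citep{butz}}\label{alg:dec}
\begin{algorithmic}[1]
\State Create one LV per sum-region, and label each sum node with the LV of its region.
\State Label each leaf with its variable.
\For{each sum or leaf node $N$, and each sum node $S$ conditioning for $N$}
\State Add an edge from the label of $S$ to the label of $N$.
\EndFor
\end{algorithmic}
\end{algorithm}

In two places we follow the prose and examples of \citet{butz} over an evident misprint.
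Their Definition 7 has $S,\bar S$ where their Example 5 uses $N,\bar N$.
Their pseudocode does not reset its list of scopes between sum-depths, although their text prescribes one LV per sum-region.
Their Example 8 needs the latter reading, since all its sum nodes have the same scope.

\section{Theoretical Foundation}

We first write down the compiled SPN, then run the decompiler on it, and finally recognize the result.
Until the last paragraph of the proof of Theorem~\ref{thm:main}, all internal variables are marginalized.

\subsection{On SPN Compilation}

Let $N_i$ be the table created at step $i$, and let $D_i\subseteq\{1,\dots,i-1\}$ be the set of variables it mentions.
Each table is used at the step of its largest variable.
Thus the CPT of $V_i$ is used at step $i$, and $N_i$ is used at step $p(i)=\max D_i$.
If $D_i$ is empty, $N_i$ goes into the root and we put $p(i)=0$.

The edges $p(i)\to i$ form a tree $T$ with root $0$.
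We say that $j$ is \emph{above} $i$, and $i$ is \emph{below} $j$, if $j$ is a proper ancestor of $i$ in $T$.
A variable is handed on from table to table until its own step: if $j\in D_k$, then $j=p(k)$ or $j\in D_{p(k)}$.
Therefore,
\begin{equation}\label{eq:pass}
\text{if $j\in D_k$, then $j$ is above $k$, and $j\in D_i$ for every $i$ strictly between them in $T$.}
\end{equation}
An internal variable lies in $D_k$ for each of its children $k$, while a sink lies in no $D_k$.
So the leaves of $T$ are the sinks of $\B$.

Write $N_i(\x)$ for the entry of $N_i$ selected by $\x$, and call these entries the \emph{$i$-nodes}.
As there is one node per entry,
\begin{equation}\label{eq:same}
N_i(\x)\text{ and }N_i(\y)\text{ are the same node}\iff \x_{D_i}=\y_{D_i}.
\end{equation}
For a sink $i$, step $i$ uses only the CPT of $V_i$, so the $i$-nodes are terminal nodes over $V_i$.
For an internal $i$ with parents $Pa(i)$, step $i$ reads
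\begin{equation}\label{eq:spn}
N_i(\x)=\sum_v P(v\mid \x_{Pa(i)})\,L_i(\x[i{:}v]),
\qquad
L_i(\x)=\prod_{k:\,p(k)=i}N_k(\x).
\end{equation}
We regard $L_i(\x)$ as the link of $N_i(\x)$ for the value $x_i$, and call it an \emph{$i$-link}.
It is determined by $\x_{\le i}$.
The root is $L_0(\x)$, given by the same product formula.

Flattening and merging products do not change which sum and terminal nodes come next after a given sum edge.
Nor can they merge two children of one sum, since $p(k)=i$ implies $i\in D_k$, so that the factors in \eqref{eq:spn} differ for different $v$.
Hence these operations, like the insertion of links, have no effect on scopes, sum-depths or conditioning, and we may work with \eqref{eq:spn}.

\begin{lemma}\label{lem:reach}
Let $j$ be above $i$.
The $i$-nodes reached by $L_j(\x)$ are exactly the nodes $N_i(\y)$ with $\y_{\le j}=\x_{\le j}$.
For internal $i$, the same holds for the $i$-links $L_i(\y)$.
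\end{lemma}
\begin{proof}
By \eqref{eq:spn}, a path from $L_j(\x)$ descends $T$ and changes only coordinates larger than $j$.
Conversely, if $\y_{\le j}=\x_{\le j}$, then $L_j(\x)=L_j(\y)$, and descending $T$ with $\y$ held fixed leads to $N_i(\y)$ and then to $L_i(\y)$.
\end{proof}

\subsection{On SPN Decompilation}

The next two lemmas give the vertices and the edges of the output.

\begin{lemma}\label{lem:vertices}
The sum-regions are the sets of $i$-nodes, one for each internal $i$.
\end{lemma}
\begin{proof}
The root reaches every $i$-node by Lemma~\ref{lem:reach}.
By \eqref{eq:spn}, the sum-depth of an $i$-node is the number of variables above $i$, and its scope is the set of leaves of $T$ below $i$.
Both depend only on $i$.
Together they determine $i$, since distinct vertices of equal depth in a tree have no leaf in common below them.
\end{proof}

\begin{lemma}\label{lem:edges}
Some $j$-node is conditioning for some $i$-node if and only if $j\in D_i$.
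\end{lemma}
\begin{proof}
Either statement implies that $j$ is above $i$, so assume this.
Fix any $i$-node $N=N_i(\z)$.
By Lemma~\ref{lem:reach} and \eqref{eq:same}, for every $k$ above $i$,
\begin{equation}\label{eq:key}
L_k(\y)\text{ reaches }N\iff \y\text{ and }\z\text{ agree on }D_i\cap\{1,\dots,k\}.
\end{equation}

Suppose $j\in D_i$, and take $v\ne z_j$.
By \eqref{eq:key}, the link $L_j(\z)$ reaches $N$ and its sibling $L_j(\z[j{:}v])$ does not.
So $N_j(\z)$ is conditioning for $N$.

Suppose $j\notin D_i$.
Then the right side of \eqref{eq:key} does not involve $y_j$.
In particular, any two siblings $L_j(\x)$ and $L_j(\x[j{:}v])$ agree on whether they reach $N$, and so $\bar N$ is attached to no $j$-link.
If $L_j(\x)$ reaches $\bar N$, then by Lemma~\ref{lem:reach} the twin is attached to some $L_k(\y)$ with $k$ below $j$ and above $i$, and with $\y_{\le j}=\x_{\le j}$.
Attachment is decided by applying \eqref{eq:key} to this link and its siblings, so $\bar N$ is also attached to $L_k(\y[j{:}v])$.
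By Lemma~\ref{lem:reach}, $L_j(\x[j{:}v])$ reaches that link, and hence $\bar N$.
Thus siblings agree on $\bar N$ as well, and no $j$-node is conditioning for $N$.
\end{proof}

\begin{example}
For the BN of the introduction, $T$ is the path $0\to1\to\dots\to5$.
The $3$-nodes are ancestors of $5$-nodes, but the value of $V_3$ has no bearing on which entries of $N_5$ can be reached, as $3\notin D_5$.
Accordingly, the output has no edge $3\to5$.
\end{example}

\subsection{Compilation and Decompilation}

It remains to identify the sets $D_i$.

\begin{definition}
\citep{butz} The \emph{moral closure} $\B^c$ is obtained from $\B$ by adding a missing edge $j\to i$ whenever $j<i$ have a common child, until no such edge is missing.
\end{definition}

To compare the output with $\B^c$, we name each LV after the variable whose elimination created its region.
SPN2BN creates this LV even for an internal variable that was left observed.
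In that case the variable appears twice, as an LV and as an observed copy of it, and the two are identified.

\begin{theorem}\label{thm:main}
For every BN $\B$, every topological order of $\B$, and every set of marginalized internal variables, BN2SPN2BN returns $\B^c$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:vertices} and~\ref{lem:edges}, the output is the DAG on $\{1,\dots,n\}$ in which $i$ has parent set $D_i$.
Consider the following rule for a DAG $G$ whose edges go from smaller to larger vertices: for all $j<i$,
\[
j\to i\text{ in }G\iff j\to i\text{ in }\B,\text{ or $j$ and $i$ have a common child in }G.
\]
Only one such DAG obeys the rule, because a common child is larger than $i$, so the rule fixes the parents of $n,n-1,\dots,1$ in turn.
The moral closure obeys it by construction.
The output obeys it too.
Indeed, if $j\in D_i$, then $j$ occurs in a table used at step $i$.
This table is either the CPT of $V_i$, or some $N_k$ with $j,i\in D_k$.
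Conversely, $Pa(i)\subseteq D_i$, and $j,i\in D_k$ implies $j\in D_i$ by \eqref{eq:pass}.
Hence the output is $\B^c$.

Now let some internal variables stay observed.
For each such $V_i$, add to the end of the order a sink that has $V_i$ as its only parent and copies its value.
Eliminating this sink creates the table of indicators of $V_i$, which is used at step $i$.
So our SPN is the one compiled from the enlarged BN with all internal variables marginalized, and the output is the moral closure of that BN.
A sink with one parent plays no part in forming the closure.
The output is therefore $\B^c$ with each observed copy attached to its LV alone, and identifying the two gives $\B^c$.
\end{proof}

The idempotence theorem of \citet[Theorem 13]{butz} follows as it does in their paper.

\begin{corollary}
BN2SPN2BN is idempotent.
\end{corollary}
\begin{proof}
In $\B^c$, any two parents of a vertex are adjacent, so $(\B^c)^c=\B^c$.
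Apply Theorem~\ref{thm:main} twice.
\end{proof}

\section{Conclusion}

We have proved the moral-closure theorem of \citet{butz} without undirected graphs, triangulation or perfect numberings.
The sum-regions of the compiled SPN are the tables of sums created by VE, the conditioning test finds the variables that index each table, and these index sets obey the recursion of the moral closure.
The argument never inspects a probability, so it applies equally to deterministic CPTs.
It also makes no use of their Lemma 8 or Theorem 9 on independence-maps, which are separate statements about arbitrary SPNs and are not treated here.

\end{document}
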